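# Learning Automata of Small Cover Time by Closing Loops

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Ron and Rubinfeld that a deterministic finite automaton can be learned exactly from one walk, without resets or counterexamples, in time polynomial in its cover time, even if the observed outputs are noisy. One learning algorithm serves both the noise-free and the noisy setting. Noise is removed by a three-step procedure that closes a test word into a loop at random, repeats the loop, and accepts the outcome only if several majority votes agree. The noise rate is never estimated and may vary from state to state. The running times are within the original bounds and have a smaller exponent in the number of states.

## 1 Introduction

This paper concerns a learner placed in an unknown deterministic finite automaton (DFA) $M$. The learner sees the output bit of its current state, possibly flipped by noise, and decides which edge to follow next. It cannot be sent back to the start, and nobody checks its hypotheses. When it stops, it must be able to predict the true outputs along every continuation of its walk.

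The task takes exponential time in general, because a state can be hidden behind one long input word [1]. Ron and Rubinfeld [11] showed that it becomes tractable when a random walk visits all states quickly. Let $n$ bound the number of states and $C$ the cover time, let the noise rate be at most $1/2-\alpha$, and let $\delta$ be the allowed probability of failure. We reprove both of their main results, Theorems 2 and 3 of [11], with the following running times.

| | Ron and Rubinfeld | This paper |
|---|---|---|
| No noise | $O(n^5C^4\log^4\frac n\delta)$ | $O(n^3C^3\log^2\frac C\delta)$ |
| Noise | $O(n^2C^2\alpha^{-4}\log\frac n\delta+n^7C^4\alpha^{-2}\log^5\frac{C}{\alpha\delta})$ | $O(n^4C^4\alpha^{-2}\log^3\frac C\delta)$ |

Our learner needs only one ability: given a word, to list the output sequences that the word produces from the various states of $M$. With it, the learner simulates one copy of an algorithm of Angluin [1] that uses resets. In place of a reset it has a word $h$ and one possible response $y$ to that word. If the states that respond with $y$ agree on a query, the query is answered. If they disagree, the query is appended to $h$ and fewer states remain.

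Without noise, the list for a word $w$ is obtained by repeatedly walking to a random state and executing $w$. With noise, we need many executions from the same state. Our main observation is that *small cover time also lets the learner walk back*. After $w$ is executed from $q$, a random word $v$ returns to $q$ with probability at least $1/(2C)$, and then every repetition of $wv$ starts at $q$. The learner need not find out whether this has happened. For each $d\le n$ it takes a majority vote over every $d$-th repetition. With high probability all these votes are right if the loop closed, and at least one is right even if it did not. A unanimous result can therefore be trusted.

The proof in [11] handles noise with a second learning algorithm and three statistical components: an estimator for the noise rate, a test for periods, and a test for ambiguous table entries. Both tests rest on calculations that separate observed frequencies from the estimated rate. Here the unanimity check replaces all three components, and its analysis is the pigeonhole principle and one application of Hoeffding's inequality. We also dispense with the parallel copies of Angluin's algorithm.

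Several ingredients are borrowed. Section 3 is Angluin's algorithm [1, 2], a form of Moore's partition refinement [9] that is also used in [11]. We include its proof. Replacing resets by a homing sequence, which is lengthened when a disagreement appears, is due to Rivest and Schapire [10]. Our pair $(h,y)$ amounts to one branch of their adaptive homing sequence. Walks of random length are used in [11] to expose such disagreements. Repeating a word until the states cycle, and voting along the period, is due to Dean et al. [4] and is adapted in [11]. Our contribution is the random closing of the loop, the unanimity check, and the resulting separation of noise from learning.

### Other Related Work

Dean et al. [4] allow the noise rate to depend on the state, but require a distinguishing sequence. Freund et al. [5] extend the result of [11] to automata whose states emit coin flips of arbitrary bias, a more general model that we do not treat. Our account of [5] follows [11], and our comparison of proofs is with [11] only. Groz et al. [6] refine tentative homing sequences in a heuristic for testing systems that cannot be reset. Levine, Stone and Zhang [8] use looping and period detection to learn from one trajectory when each observation determines the hidden state. For recent work on the passive learning of random automata, see Cheng [3].

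## 2 Preliminaries

### 2.1 Basic Definitions

The target $M$ has state set $Q$, input alphabet $\{0,1\}$, and output function $\gamma:Q\to\{0,1\}$. We write $\lambda$ for the empty word and $qw$ for the state reached from $q$ by the word $w$. For a set of words $R$, let $qR=\{qu:u\in R\}$. The *trace* of $w=w_1\cdots w_t$ from $q$ is the string of $t+1$ bits
$$q\langle w\rangle=\gamma(q)\,\gamma(qw_1)\cdots\gamma(qw_1\cdots w_t).$$

The *cover time* $C(M)$ is the least $t$ such that, from any state, a uniformly random word of length $t$ visits all states with probability at least $1/2$. As in [11], the learner knows an upper bound on $C(M)$. Adding one to it, we obtain an integer $C>C(M)$, and necessarily $C\ge|Q|$. The learner also knows a bound $n$ with $|Q|\le n\le C$. If no better bound is supplied, it takes $n=C$.

A *hop* is a uniformly chosen nonempty prefix of a uniformly random word of length $C$. For a hop $u$ and any states $p,q$,
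$$\Pr[pu=q]\ \ge\ \frac1{2C}. \tag{1}$$
Indeed, at least $C(M)$ random letters follow the first letter. So with probability at least $1/2$ some nonempty prefix leads from $p$ to $q$, and that prefix is chosen with probability $1/C$.

### 2.2 The Learning Models

The learner performs one walk on $M$. In the *noise-free model* it observes $\gamma(q)$ at each visit to a state $q$. In the *noisy model* each such observation is flipped independently with an unknown probability $\eta_q\le 1/2-\alpha$, where $\alpha>0$ is known. The noisy model of [11] is the case in which all $\eta_q$ are equal.

For a DFA $H$, let $H(w)$ be the output reached by reading $w$ from its start state. We say that $H$ is *correct from* $p$ if $H(w)=\gamma(pw)$ for every word $w$. The learner *exactly learns* $M$ if it outputs a DFA that is correct from the state where its walk ends. It must do so with probability at least $1-\delta$, for a given $0<\delta\le1/2$.

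The only outside result we use is Hoeffding's inequality [7], in the following form. If each of $k$ independent trials succeeds with probability at least $1/2+\alpha$, then the probability that at most half succeed is at most $e^{-2\alpha^2k}$.

## 3 Exact Learning with Reset

Suppose first that the learner can return at will to a state $p$, so that it can query the function $f(w)=\gamma(pw)$. Suppose also that it holds a set $R$ of words leading from $p$ to all states. It then only has to find suffixes that tell these states apart. For a set of suffixes $S$, let $\mathrm{row}(u)=(f(us))_{s\in S}$.

> **Algorithm Refine$(R)$**
>
> 1. $S\leftarrow\{\lambda\}$.
> 2. While there are $u,v\in R$, $\sigma\in\{0,1\}$ and $s\in S$ with $\mathrm{row}(u)=\mathrm{row}(v)$ and $f(u\sigma s)\ne f(v\sigma s)$, add $\sigma s$ to $S$.
> 3. Output the DFA $H$ with states $\{\mathrm{row}(u):u\in R\}$ and start state $\mathrm{row}(\lambda)$, in which $\mathrm{row}(u)$ has output $f(u)$ and moves on $\sigma$ to $\mathrm{row}(u\sigma)$.

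*Figure 1: Algorithm Refine. Each value of $f$ is queried once and stored.*

**Lemma 3.1** *Suppose that $\lambda\in R$, that $pR=Q$, and that the words of $R$ have length at most $C$. Then Refine makes at most $3n|R|$ queries, each of length at most $2C$, and outputs a DFA that is correct from $p$. Apart from the queries, it takes time $O(n^2|R|^2)$.*

**Proof:** Put $\phi(q)=(\gamma(qs))_{s\in S}$, so that $\mathrm{row}(u)=\phi(pu)$. The rows of $R$ thus form the set $\phi(Q)$, which has at most $n$ elements. Each new suffix separates two equal rows, so at most $n-1$ suffixes are added, and each has length less than $n$. Every query is of the form $us$, $u0s$ or $u1s$ with $u\in R$ and $s\in S$, which gives the bounds on queries. Each of the at most $n$ checks of the loop condition takes time $O(n|R|^2)$.

When the loop ends, $\phi(q)=\phi(q')$ implies $\phi(q\sigma)=\phi(q'\sigma)$ for all $q,q'\in pR=Q$. Hence $H$ is well defined and moves on $\sigma$ from $\phi(q)$ to $\phi(q\sigma)$. It starts at $\phi(p)$, so $w$ takes it to $\phi(pw)$, whose output is $\gamma(pw)$. ∎

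## 4 Exact Learning without Reset

From now on the learner interacts with $M$ only through a procedure of the following kind.

**Definition 4.1** A *$(\rho,\varepsilon)$-sampler* is a procedure Sample$(w)$ that performs a walk whose last $|w|$ steps spell $w$, and returns a bit string or the symbol $\bot$. For every $w$, and conditioned on everything that precedes the call:

- **(a)** for each $q\in Q$, the call returns $q\langle w\rangle$ with probability at least $\rho$;
- **(b)** with probability at least $1-\varepsilon$ the call is *truthful*: it returns $\bot$ or $p\langle w\rangle$, where $p$ is the state at which the last $|w|$ steps began.

In the noise-free model, we draw a hop $u$, walk $uw$, and return the outputs seen along $w$. By (1), this is a $(1/(2C),0)$-sampler.

### 4.1 Learning When a Sampler is Given

The algorithm appears in Figure 2. Its parameters are
$$L=\lceil 2\ln(21C^4/\delta)\rceil,\qquad N=\lceil L/\rho\rceil .$$

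> **Algorithm Learn**
>
> 1. Let $R$ consist of $\lambda$ and $2CL$ independent hops. Set $h\leftarrow\lambda$ and $y\leftarrow\lambda$.
> 2. Run Refine$(R)$ from scratch, handling each query $w$ as follows. Call Sample$(hw)$ $N$ times, and let $Z$ be the set of returned strings that begin with $y$.
>    - If $Z=\{z\}$, answer with the last bit of $z$.
>    - If $|Z|\ge2$, pick any $z\in Z$, set $(h,y)\leftarrow(hw,z)$, and restart Step 2.
> 3. Let $H$ be the output of Refine. Call Sample$(h)$ until it returns a string that begins with $y$. Then stop and output $H$.

*Figure 2: Algorithm Learn. It gives up if $Z$ is empty or if $N$ calls do not suffice in Step 3.*

A *batch* is a group of $N$ calls Sample$(x)$, made for one query or in Step 3. For the analysis, we imagine that the unused calls of Step 3 are made after the algorithm stops. A batch is *good* if all its calls are truthful and every trace $q\langle x\rangle$, $q\in Q$, is returned at least once. Otherwise it is *bad*.

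**Lemma 4.2** *Suppose that $pR=Q$ for every state $p$. Up to and including the first bad batch, if any, Learn runs at most $3n^2|R|+1$ batches, on words of length at most $2nC$. If no batch is bad, it exactly learns $M$.*

**Proof:** Let
$$K=\{q\in Q:\ q\langle h\rangle\text{ begins with }y\}.$$
Initially $K=Q$. Since $|y|\le|h|+1$ throughout, a good batch in Step 2 gives
$$Z=\{q\langle hw\rangle:q\in K\}.$$

If $|Z|\ge2$, the update replaces $K$ by $\{q\in K:q\langle hw\rangle=z\}$, a nonempty proper subset. So $K$ and $Z$ are never empty, and there are at most $n-1$ restarts.

If $|Z|=1$, the answer equals $\gamma(qhw)$ for every $q\in K$. Thus, between restarts and for every $q\in K$, Refine receives exactly the answers it would receive with resets to $qh$. By Lemma 3.1, each of its at most $n$ runs makes at most $3n|R|$ queries, of length at most $2C$. Every sampled word is a concatenation of at most $n$ queries. This proves the first claim.

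Lemma 3.1 also shows that the final $H$ is correct from $qh$ for every $q\in K$. Since $K$ is nonempty, a good batch in Step 3 contains a call that returns a string beginning with $y$. The first such call is truthful, so it leaves the learner at $qh$ for some $q\in K$. ∎

### 4.2 Bounding the Error and the Running Time

**Lemma 4.3** *Suppose that Sample is a $(\rho,\varepsilon)$-sampler with $\varepsilon\le e^{-L}/N$, and that $T\ge nC$ bounds its running time on words of length at most $2nC$. Then with probability at least $1-\delta$, Learn exactly learns $M$ within time $O(n^2CL^2T/\rho)$.*

**Proof:** By (1) and a union bound over pairs of states, the hypothesis of Lemma 4.2 fails with probability at most $n^2(1-\frac1{2C})^{2CL}\le n^2e^{-L}$. If it holds, the first bad batch, if any, is among the first $3n^2|R|+1\le10n^2CL$ batches. Conditioned on the past, a batch is bad with probability at most $n(1-\rho)^N+N\varepsilon\le2ne^{-L}$. Since $n\le C$ and $L\le e^{L/2}$, the probability of failure is at most
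$$n^2e^{-L}+20n^3CLe^{-L}\ \le\ 21C^4e^{-L/2}\ \le\ \delta .$$

Outside these failure events there are at most $10n^2CLN$ calls. Each costs $O(T)$, including the comparison of its result with $y$ and with one earlier member of $Z$. The runs of Refine add $O(n^3|R|^2)=O(n^3C^2L^2)$, which is within the stated bound. ∎

Stopping the algorithm when it exceeds this bound makes the bound hold on every run. The noise-free sampler has $\rho=1/(2C)$ and $T=O(nC)$, which gives our first theorem.

**Theorem 1** *In the noise-free model, Learn exactly learns $M$ with probability at least $1-\delta$, in time $O(n^3C^3\log^2(C/\delta))$.*

Since $\log^2C=O(C)$, this implies Theorem 2 of [11].¹

## 5 Exact Learning in the Presence of Noise

Lemma 4.3 holds for any sampler, so it remains only to build one from noisy observations.

### 5.1 Sampling Traces by Closing Loops

Given $w$ and $0<\varepsilon\le1/2$, the procedure in Figure 3 uses
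$$k=\left\lceil\frac{1}{2\alpha^2}\ln\frac{n(|w|+1)}{\varepsilon}\right\rceil,\qquad m=nk .$$

> **Procedure Noisy-Sample$(w)$**
>
> 1. Draw independent hops $u$ and $v$, and walk $u(wv)^mw$. Let $o_0,\dots,o_m$ be the noisy traces observed along the $m+1$ copies of $w$.
> 2. For $d=1,\dots,n$, let $z_d$ be the bitwise majority of $o_m,o_{m-d},\dots,o_{m-(k-1)d}$.
> 3. If $z_1=\dots=z_n$, return this string. Otherwise return $\bot$.

*Figure 3: Procedure Noisy-Sample. Ties are broken arbitrarily.*

**Lemma 5.1** *In the noisy model, Noisy-Sample is a $(1/(8C^2),\varepsilon)$-sampler with running time $O(nk(|w|+C))$.*

**Proof:** The time bound is immediate. Condition on the past and on $u$ and $v$. This fixes the states $q_0,\dots,q_m$ at which the copies of $w$ begin, and $q_{i+1}=q_iwv$. Call $d\in\{1,\dots,n\}$ *aligned* if
$$q_m=q_{m-d}=\dots=q_{m-(k-1)d}.$$
For aligned $d$, each bit of $z_d$ is the majority of $k$ observations of one state. These observations are made at different steps, because $v\ne\lambda$, and so they are independent. By Hoeffding's inequality and a union bound, the event
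$$E:\qquad z_d=q_m\langle w\rangle\ \text{ for every aligned } d$$
has conditional probability at least $1-n(|w|+1)e^{-2\alpha^2k}\ge1-\varepsilon$.

For property (b), we show that *some $d$ is always aligned*. There are indices $0\le i<j\le n$ with $q_i=q_j$. From index $i$ on, the sequence of states has period $d=j-i$. This $d$ is aligned because $m-(k-1)d\ge n>i$. So when $E$ occurs, the only string that can be returned is $q_m\langle w\rangle$, and the call is truthful.

For property (a), fix a state $q$. By (1), with probability at least $1/(4C^2)$ the hop $u$ leads from the current state to $q$ and the hop $v$ leads from $qw$ back to $q$. In that case every $q_i$ equals $q$, so *every $d$ is aligned*. If $E$ also occurs, the procedure returns $q\langle w\rangle$. The probability of all this is at least $(1-\varepsilon)/(4C^2)\ge1/(8C^2)$. ∎

### 5.2 Bounding the Error and the Running Time

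Run Learn with Noisy-Sample, taking $\rho=1/(8C^2)$, $N=8C^2L$ and $\varepsilon=e^{-L}/N$. On words of length at most $2nC$ we have $k=O(L/\alpha^2)$, and hence $T=O(n^2CL/\alpha^2)$. Lemma 4.3 bounds the error by $\delta$ and the running time by $O(n^4C^4L^3/\alpha^2)$. This proves the following theorem, which implies Theorem 3 of [11].

**Theorem 2** *In the noisy model, Learn with Noisy-Sample exactly learns $M$ with probability at least $1-\delta$, in time $O(n^4C^4\alpha^{-2}\log^3(C/\delta))$.*

---

¹ The calculation preceding that theorem in [11] gives the smaller bound $O(n^5C^3\log^3(n/\delta))$, which Theorem 1 also meets. A finite cover time makes $M$ strongly connected, so from anywhere a random walk hits a given state within $n$ steps with probability at least $2^{-n}$. The expected time to visit all states is then at most $n^22^n$, and Markov's inequality gives $C(M)\le2n^22^n$. We may therefore cap $C$ so that $\log C=O(n)$.
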